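\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Quadratic Inequalities on a Box in Time $(3-\varepsilon)^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic polynomial can be minimized over an $n$-dimensional box by inspecting its $3^n$ faces. We show that exponentially less work suffices. For an absolute constant $\varepsilon>0$, a deterministic algorithm finds the exact minimum of every rational quadratic polynomial on a box in time $(3-\varepsilon)^n$, up to a factor polynomial in the input size. The main step is that every real quadratic polynomial has at most $(3-\varepsilon)^n$ strict local minimizers on a box. The count, and the computation of the minimum value, extend to boxes cut by linear equations. We do not compute $\varepsilon$, and the results do not cover the orthant, that is, the general copositive problem.
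\end{abstract}

\section{Introduction}

We prove that a quadratic inequality in $n$ bounded variables can be decided exponentially faster than by visiting every face of the box. We first explain where the question comes from.

Han, Dai, Hong and Xia \cite{HDHX} applied their open weak CAD to copositivity, written as the nonnegativity of an even quartic $f(z_1^2,\dots,z_n^2)$. Under genericity hypotheses their projection polynomials are products of principal minors, and they obtain an incomplete test with $O(n^24^n)$ operations. Singly exponential methods were already known, and their concern was the base of the exponential. Principal minors correspond to faces of the orthant, and the classical complete criteria \cite{CHL} also take one step per face. This raises a question: must an exact test for a quadratic inequality spend about one step on each face of the domain?

We answer it when each variable is bounded on both sides. This is box-constrained quadratic programming, a basic NP-hard problem of global optimization \cite{BL}. To our knowledge, $3^n$ is the best previous worst-case bound for solving it exactly, up to polynomial factors. Faster algorithms need extra structure, such as sparsity \cite{DK,Kh}, or binary variables and small coefficients \cite{Wi}. For the simplex, the related problem of counting strict local optima was studied in \cite{BCV,BSU}. The upper bound available there comes from Sperner's theorem and saves only a polynomial factor over the number of faces.

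Write $O^*(\cdot)$ for a bound on bit operations up to a factor polynomial in the input size. We prove that there are absolute constants $\gamma<3$ and $\alpha<3$ with the following properties.
\begin{enumerate}
\item Every real quadratic polynomial has at most $\gamma^n$ strict local minimizers on $[-1,1]^n$ (Theorems \ref{thm:main} and \ref{thm:section}). This fails with $2.06$ in place of $\gamma$ (Example \ref{ex:lower}).
\item The minimum of every rational quadratic polynomial on $[-1,1]^n$, and a minimizer, can be computed exactly and deterministically in time $O^*(\alpha^n)$ (Theorem \ref{thm:alg}).
\end{enumerate}
Nothing is assumed about genericity, sparsity, inertia or conditioning. The result has three limitations. We give no numerical values for $\gamma$ and $\alpha$, and we expect the gap obtainable from this proof to be very small. The algorithm may use exponential space. The proof needs two parallel facets for each variable, so it does not improve the bound $2^n$ for copositivity itself.

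The counting argument runs as follows. Suppose there are $3^{n-o(n)}$ local minimizers. Then almost none of their coordinates can be predicted from the others. After passing to a subproblem, this forces the Hessian to be close to $-I$ once its rows are rescaled. Row scaling destroys symmetry, and so this alone says nothing about eigenvalues. We repair that by revealing the coordinates of a random minimizer in order of decreasing scale. The Hessian then turns out to be almost negative definite, which leaves room for only $2^{n+o(n)}$ minimizers. Bounding a solution set by predicting coordinates is familiar from the satisfiability coding lemma \cite{PPZ}. The algorithm combines our count with the integer programming algorithm of \cite{ILPS}.

Section \ref{sec:problem} defines stable points and states the problem. Section \ref{sec:pre} collects the tools. Section \ref{sec:count} bounds the number of stable points. Section \ref{sec:alg} gives the algorithm, Section \ref{sec:other} treats other domains, and Section \ref{sec:ex} gives examples.

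\section{Problem: Quadratic Inequalities on a Box}\label{sec:problem}

After an affine change of variables the box is the cube $[-1,1]^n$. Throughout, $Q$ is a real symmetric matrix and
\[
q(x)=\tfrac12x^TQx+c^Tx+q(0),\qquad g(x)=\nabla q(x)=Qx+c.
\]

\begin{defn}[Stable point]\label{def:stable}
The \emph{state} of $x\in[-1,1]^n$ is the vector $s\in\{-1,0,1\}^n$ with $s_i=x_i$ if $|x_i|=1$ and $s_i=0$ otherwise. The \emph{free set} of $x$ is $S=\{i:s_i=0\}$, and $Z$ always denotes the complement of $S$. The point $x$ is \emph{stable} if
\begin{enumerate}
\item[(i)] $g_i(x)=0$ for $i\in S$;
\item[(ii)] $x_ig_i(x)<0$ for $i\in Z$;
\item[(iii)] $Q_{SS}$ is positive definite (or $S$ is empty).
\end{enumerate}
\end{defn}

\begin{ex}
For $q=\|x\|^2$, all $3^n$ points of $\{-1,0,1\}^n$ satisfy (i) and (iii). For $q=-\|x\|^2$, they all satisfy (i) and (ii). So a saving must use the first and second order conditions together.
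\end{ex}

By (i) and (iii), a stable point is determined by its state. Let $\mu(n)\le3^n$ be the largest possible number of stable points. Adding polynomials in disjoint variables gives $\mu(m+n)\ge\mu(m)\mu(n)$. Hence
\[
\gamma:=\lim_{n\to\infty}\mu(n)^{1/n}
\]
exists, and $\mu(n)\le\gamma^n$ for every $n$.

\medskip\noindent\textbf{Problem.} Meet the following specification in time $O^*(\alpha^n)$ for some $\alpha<3$.
\begin{description}
\item[\sf In:] A quadratic polynomial $q\in\mathbb Q[x_1,\dots,x_n]$.
\item[\sf Out:] The minimum of $q$ on $[-1,1]^n$ and a point attaining it.
\end{description}

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Entropy in bits is denoted by $H$, and $H_2$ is the binary entropy function. We use the standard inequalities of Fano, Pinsker and McDiarmid \cite{Mc}, and the following three known results.

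\begin{thm}[{\cite[Corollary 2.4]{RV}}]\label{thm:RV}
There is an absolute constant $c_1>0$ with the following property. If $\sigma$ is uniform on $\{\pm1\}^k$, $\Pi$ is an orthogonal projection of rank $p$, and $y\in\RR^k$, then
$\Pr(\|\Pi\sigma-y\|<\frac12\sqrt p)\le2e^{-c_1p}$.
\end{thm}

\begin{thm}[\cite{ILPS}; see also \cite{Ch}]\label{thm:ILP}
For every $C$ there is $\zeta>0$ such that the existence of a point of $\{0,1\}^t$ satisfying at most $Ct$ given integer linear inequalities can be decided deterministically in time $O^*(2^{(1-\zeta)t})$.
\end{thm}

The third is the classical bound on the number of faces of a hyperplane arrangement.

\begin{lem}\label{lem:signs}
Let $1\le d\le m$. On an affine space of dimension at most $d$, any $m$ affine functions take at most $\sum_{i\le d}2^i\binom mi\le(2em/d)^d$ sign vectors.
\end{lem}

We shall work with sequences of matrices having at most $n$ rows and columns, where $n\to\infty$. The index of the sequence is suppressed.

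\begin{defn}
A matrix $M$ is \emph{negligible} if $M=N+L$ with $\|N\|=o(1)$ and $\rank L=o(n)$. We write $M\sim M'$ if $M-M'$ is negligible.
\end{defn}

Equivalently, for every fixed $\epsilon>0$, only $o(n)$ singular values of $M$ exceed $\epsilon$. In particular, it does not matter whether $N$ and $L$ are real or complex. Such sequences are called zero-distributed in \cite{GS}. No bound is placed on the norm of $L$.

\begin{lem}\label{lem:negl}
\begin{enumerate}
\item[(a)] Negligibility is preserved by sums, transposes, submatrices, padding with zeros, and multiplication by matrices of bounded norm. It follows from $\|M\|_F^2=o(n)$, and also from $\|M\|_1=o(n)$.
\item[(b)] If $Y\sim I$, and $MY\sim0$ or $YM\sim0$, then $M\sim0$.
\item[(c)] If $M$ is square and $\|M\|_1=o(n)$, then the diagonal part and the strictly lower triangular part of $M$ are negligible.
\end{enumerate}
\end{lem}

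Part (c) is a form of the weak type estimate for triangular truncation \cite{GK,Ra}. We include the short classical argument.

\begin{proof}
Part (a) is immediate from the two descriptions of negligibility.

For (b), write $Y=I+N+L$. If $MY\sim0$, then $M(I+N)=MY-ML\sim0$, and $(I+N)^{-1}$ has bounded norm. The other case follows by transposition.

For (c), note that $M$ is a combination, with coefficients $\pm1$ and $\pm\sqrt{-1}$, of four positive semi-definite Hermitian matrices of trace at most $\|M\|_1$. So assume $M\succeq0$. Let $D$ and $M_-$ be its diagonal and strictly lower triangular parts. Then $\|D\|_1=\tr M=o(n)$. Put $V=D+2M_-$ and $W=V(I+V)^{-1}$. We have
\[
(I+V)^*\bigl(\tfrac12(W+W^*)-W^*W\bigr)(I+V)=\tfrac12(V+V^*)=M\succeq0.
\]
Since $V$ is triangular, it follows that
\[
\|W\|_F^2\le\operatorname{Re}\tr W=\sum_i\frac{M_{ii}}{1+M_{ii}}=o(n).
\]
Thus $V(I-W)=W\sim0$. By (b), $V\sim0$, and so $M_-\sim0$.
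\end{proof}

\section{Stable Points: Properties and Counting}\label{sec:count}

The goal of this section is to prove $\gamma<3$. A \emph{dense family} is a sequence of pairs $(q,X)$, with $n\to\infty$, in which $X$ is a set of stable points of $q$ and $|X|=3^{n-o(n)}$. We must show that there is none. We begin with two constructions.

\begin{defn}[Response matrix]
Suppose $Q_{SS}\succ0$. On the affine space $\{g_S=0\}$, the quantities $x_i$ $(i\in S)$ and $g_i$ $(i\in Z)$ are affine functions of $x_Z$. Their gradients are the rows of an $n\times|Z|$ matrix $A^S$, with blocks
\[
A^S_{SZ}=-Q_{SS}^{-1}Q_{SZ},\qquad A^S_{ZZ}=Q_{ZZ}-Q_{ZS}Q_{SS}^{-1}Q_{SZ}.
\]
We write $I_Z$ for the matrix formed by the columns of $I$ indexed by $Z$.
\end{defn}

\begin{lem}[Restriction]\label{lem:restrict}
Let $X$ be a nonempty set of stable points whose states agree outside a set $R$. There is a quadratic polynomial $q'$ on $\RR^R$ such that the points $x_R$, $x\in X$, are distinct stable points of $q'$, and $\nabla q'(x_R)=g_R(x)$. If $x$ has free set $S$, then the response matrix of $S\cap R$ for $q'$ is the submatrix of $A^S$ with rows $R$ and columns $Z\cap R$.
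\end{lem}

\begin{proof}
Let $F$ be the common set of free indices outside $R$, so that $Q_{FF}\succ0$. Extend $y\in\RR^R$ to $\phi(y)\in\RR^n$ by using the common values $\pm1$ outside $R\cup F$ and solving $g_F=0$. Put $q'=q\circ\phi$. Then $\nabla q'=g_R\circ\phi$, and $x=\phi(x_R)$ for $x\in X$. The Hessian of $q'$ on $S\cap R$ is a Schur complement in $Q_{SS}$, so it is positive definite. The last assertion holds because both matrices describe the solution of $g_S=0$ as $x_{Z\cap R}$ varies and $x_{Z\setminus R}$ stays fixed.
\end{proof}

The next lemma says that affine functions which are usually small on a large set of sign vectors have their gradients near a common small subspace.

\begin{lem}\label{lem:width}
There are absolute constants $\beta\in(0,\frac14]$ and $C$ with the following property. Let $\sigma$ be uniform on a set $\mathcal F\subseteq\{\pm1\}^k$ with $|\mathcal F|\ge2^{k-\Delta}$, where $\Delta\ge1$. Let $\ell_1,\dots,\ell_m$ be affine functions with gradients $v_j$ such that $\Pr(|\ell_j(\sigma)|>1)\le\beta$ for every $j$. Then all the $v_j$ are within distance $9$ of one linear subspace of dimension at most $C\Delta$.
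\end{lem}

\begin{proof}
Choose $\beta$ with $2^{H_2(2\beta)}\le e^{c_1/8}$. Let $d$ be the least dimension of a subspace within distance $9$ of all the $v_j$, and assume $d\ge1$. Select $d$ of the $v_j$ spanning a parallelepiped of largest volume. This volume is positive. Each selected vector is at distance more than $9$ from the span of the other $d-1$. Indeed, by the minimality of $d$ some $v_j$ is that far from this span, and exchanging the two cannot increase the volume.

Let $J$ be a set of at least $d/2$ selected indices, and let $A_J$ have rows $v_j$, $j\in J$. The diagonal entries of $(A_JA_J^T)^{-1}$ are the inverse squared distances of each row from the span of the others (cf.\ \cite{TV}). Its trace is therefore at most $|J|/81$. Hence $p\ge|J|/2\ge d/4$ singular values of $A_J$ are at least $9/\sqrt2$. Let $\Pi$ project onto the corresponding right singular vectors. If $\sigma$ and $\sigma'$ both satisfy $|\ell_j|\le1$ for all $j\in J$, then
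\[
\|\Pi(\sigma-\sigma')\|\le\frac{\sqrt2}9\cdot2\sqrt{|J|}\le\frac49\sqrt p.
\]
By Theorem \ref{thm:RV}, such vectors form at most a fraction $2e^{-c_1d/4}$ of $\{\pm1\}^k$.

By Markov's inequality, at least half of the points of $\mathcal F$ violate at most $2\beta d$ of the selected inequalities $|\ell_j|\le1$. Summing over the possible sets of violations gives
\[
2^{-\Delta-1}\le2^{H_2(2\beta)d}\cdot2e^{-c_1d/4}\le2e^{-c_1d/8}.
\]
Thus $d=O(\Delta)$.
\end{proof}

We now describe a free set that carries nearly as many stable points as possible.

\begin{prop}\label{prop:fixed}
Consider a sequence of polynomials $q$ and sets $S$ such that at least $2^{|Z|-o(n)}$ stable points have free set $S$. Then there is a positive diagonal matrix $\Lambda$, with entries $1$ on $S$, such that
\begin{equation}\label{eq:fixed}
\Lambda^{-1}A^S=-I_Z+B+L,
\end{equation}
where $\rank L=o(n)$, every row of $B$ has norm at most $36$, and $B_{ii}=0$ for $i\in Z$.
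\end{prop}

\begin{proof}
Let $k=|Z|$, and let $\sigma=x_Z$ for a uniformly chosen stable point $x$ with free set $S$. For $i\in Z$, let $a_i$ be the least number with $\Pr(|g_i|>a_i)\le\beta$. Then $a_i>0$ and $\Pr(|g_i|\ge a_i)\ge\beta$.

Regard $\ell_i=x_i$ $(i\in S)$ and $\ell_i=g_i/a_i$ $(i\in Z)$ as affine functions of $\sigma$. By Lemma \ref{lem:width} their gradients split as $u_i+w_i$, where $\|w_i\|\le9$ and all the $u_i$ lie in one subspace $V$ of dimension $o(n)$. Write $w_{ij}$ for the coordinates of $w_i$, and call $i\in Z$ \emph{bad} if $w_{ii}>-\frac14$. We claim that only $o(n)$ indices are bad.

Fix an absolute constant $\eta>0$ with $64\cdot81\,\eta/(1-\eta)\le\beta/4$. Form $R\subseteq Z$ by including each index with probability $\eta$, independently of the other indices and of $\sigma$. For $i\in R$ put
\[
\hat\ell_i=\ell_i(0)+\langle u_i,\sigma\rangle+\frac1{1-\eta}\sum_{j\in Z\setminus R}w_{ij}\sigma_j.
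\]
Let $p_i=-\operatorname{sign}\hat\ell_i$ if $|\hat\ell_i|\ge\frac12$, and $p_i=0$ otherwise.

Given $\sigma$ and the event $i\in R$, the error $\hat\ell_i-(\ell_i-w_{ii}\sigma_i)$ has mean zero and variance at most $81\eta/(1-\eta)$. So its absolute value is below $\frac18$ except with probability at most $\beta/4$. Suppose that $i$ is bad and the error is below $\frac18$. Stability gives $-\sigma_i\ell_i=|\ell_i|$, and so
\[
-\sigma_i\hat\ell_i>|\ell_i|+w_{ii}-\tfrac18>|\ell_i|-\tfrac38.
\]
Thus $p_i\sigma_i\ge0$, and $p_i\sigma_i=1$ whenever $|\ell_i|\ge1$. For bad $i$ we obtain
\[
\EE[p_i\sigma_i\mid i\in R]\ge\beta-2\cdot\beta/4=\beta/2.
\]
So $\sigma_i$ can be guessed from $p_i$ with probability at least $\frac12+\frac\beta4$. By Fano's inequality, $H(\sigma_i\mid p_i,\,i\in R)\le1-\kappa$, where $\kappa=1-H_2(\frac12-\frac\beta4)>0$.

Given $R$ and $\sigma_{Z\setminus R}$, the vector $p=(p_i)_{i\in R}$ is determined by the signs of at most $2n$ affine functions of the projection of $\sigma$ to $V$. By Lemma \ref{lem:signs} it takes $2^{o(n)}$ values. If $b$ indices are bad, then
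\begin{align*}
k-o(n)\le H(\sigma)&\le H(\sigma_{Z\setminus R}\mid R)+H(p\mid R,\sigma_{Z\setminus R})+H(\sigma_R\mid R,p)\\
&\le(1-\eta)k+o(n)+\eta(k-\kappa b).
\end{align*}
Hence $b=o(n)$, as claimed.

It remains to define the rows $B_i$ and the entries $\lambda_i$ of $\Lambda$. For $i\in S$ take $B_i=w_i$. For bad $i$ take $\lambda_i=1$ and $B_i=0$. For the other $i\in Z$ take $\lambda_i=a_i|w_{ii}|$, and let $B_i$ be $w_i/|w_{ii}|$ with its $i$th coordinate replaced by zero. Define $L$ by \eqref{eq:fixed}. All its rows except the bad ones lie in $V$, so $\rank L=o(n)$.
\end{proof}

A random restriction removes $B$. Two nearly disjoint free sets then give information about the whole of $Q$.

\begin{prop}\label{prop:rows}
If a dense family exists, then there is one for which $\Lambda^{-1}Q\sim-I$, with $\Lambda$ a positive diagonal matrix.
\end{prop}

\begin{proof}
Discard the points of $X$ whose free set carries fewer than $2^{|Z|}|X|/(2\cdot3^n)$ points of $X$. Since $\sum_S2^{|Z|}=3^n$, at least half remain. Proposition \ref{prop:fixed} applies to every remaining free set. Applying it to the worst one for each $n$, we get a common bound $\rho=o(n)$ for the ranks in \eqref{eq:fixed}.

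Choose integers $r=o(n)$ such that $1+\rho+\log_3(3^n/|X|)=o(r)$. Let $R$ be a uniformly random set of $r$ indices. A nonzero entry of $B$ has two different indices, and both lie in $R$ with probability at most $r^2/n^2$. So for each remaining free set,
\[
\EE\|B_{R,Z\cap R}\|_F^2\le36^2r^2/n=o(r).
\]
Hence, for some $R$, at least half of the points of $X$ have $\|B_{R,Z\cap R}\|_F^2\le2\cdot36^2r^2/n$. Among them, at least $|X|/(2\cdot3^{n-r})=3^{r-o(r)}$ have the same state outside $R$. Apply Lemma \ref{lem:restrict} and rename $r$ as $n$. We now have a dense family in which every occurring free set satisfies
\[
\Lambda_S^{-1}A^S\sim-I_Z,
\]
uniformly in $S$. Here $\Lambda_S=\diag(\lambda_i^S)$ is positive and equals $1$ on $S$.

The states of $X$ form a fraction $e^{-o(n)}$ of $\{-1,0,1\}^n$. By McDiarmid's inequality, a uniformly random state $s$ is at expected Hamming distance $o(n)$ from them. The same holds for the state obtained from $s$ by permuting the three symbols cyclically. These two states have no common zero. So $X$ contains two points whose free sets satisfy $|S_1\cap S_2|=o(n)$.

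For $j=1,2$, let $Y_j$ be the $n\times|Z_j|$ matrix equal to the identity in the rows $Z_j$ and to $A^{S_j}$ in the rows $S_j$. Then $Y_j\sim I_{Z_j}$. The matrix $QY_j$ is zero in the rows $S_j$ and equals $A^{S_j}$ in the rows $Z_j$.

For $i\in Z_1\cup Z_2$, put $\lambda_i=\max\{\lambda_i^{S_j}:i\in Z_j\}$. Let column $i$ of a new matrix $Y$ be column $i$ of a $Y_j$ attaining this maximum. For $i\in S_1\cap S_2$, put $\lambda_i=1$ and use column $i$ of $I$. Then $Y\sim I$.

Let $\Lambda=\diag(\lambda_i)$. The ratios $\lambda_i^{S_j}/\lambda_i$, $i\in Z_j$, are at most $1$, and they equal $1$ for the columns taken from $Y_j$. Therefore $\Lambda^{-1}QY\sim-I$. So $(\Lambda^{-1}Q+I)Y\sim0$, and Lemma \ref{lem:negl}(b) finishes the proof.
\end{proof}

This is not yet a contradiction: a positive definite $Q$ can satisfy $\Lambda^{-1}Q\sim-I$ (Example \ref{ex:scale}). The reason is that the term of small rank may have enormous norm. We next make it almost constant on the stable points themselves.

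\begin{prop}\label{prop:pin}
If a dense family exists, then there is one, together with a positive diagonal matrix $\Lambda$ and a vector $b\in[-2,2]^n$, such that
\begin{equation}\label{eq:pin}
\max_{x\in X}\|\Lambda^{-1}g(x)+x-b\|^2=o(n).
\end{equation}
\end{prop}

\begin{proof}
Take the family of Proposition \ref{prop:rows} and write $\Lambda^{-1}Q+I=N+L$. Then
\[
\Lambda^{-1}g(x)+x=Nx+h(x),\qquad h(x)=Lx+\Lambda^{-1}c,
\]
and $\|Nx\|^2=o(n)$ uniformly on the cube.

Put $d=\max(1,\rank L)$ and $m=\lceil n/d\rceil$, so that $m\to\infty$. By Lemma \ref{lem:signs}, the functions $h_i-j/m$, for $1\le i\le n$ and integers $|j|\le2m$, take at most $(2e(4m+1)n/d)^d=2^{o(n)}$ sign vectors. Keep only the points of $X$ with the most frequent sign vector. There is now a fixed set $W$ such that, throughout $X$, we have $|h_i|>2$ for $i\in W$, while for $i\notin W$ the value $h_i$ is within $1/m$ of a constant $b_i\in[-2,2]$.

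If $i\in W$ is free for $x$, then $|(Nx)_i+h_i(x)|=|x_i|<1$, and so $|(Nx)_i|>1$. Each point therefore has only $o(n)$ free indices in $W$. This gives $|X|\le3^{n-|W|}2^{|W|+o(n)}$, and density forces $|W|=o(n)$. Keep the points with the most frequent state on $W$, and restrict to the complement of $W$ by Lemma \ref{lem:restrict}. The family remains dense and satisfies \eqref{eq:pin}.
\end{proof}

Conditional averages of stable points now supply an approximate basis with an exact triangular structure.

\begin{prop}\label{prop:basis}
Let a dense family satisfy \eqref{eq:pin}, with the variables in any order. Then there are a set $S$ and an $n\times n$ matrix $\Xi$ such that
\begin{gather}
\|\Xi-I\|_F^2+\|\Lambda^{-1}Q\Xi+I\|_F^2=o(n),\label{eq:near}\\
\text{for }l<k:\qquad\Xi_{lk}=0\ \text{ if }l\in Z,\qquad(Q\Xi)_{lk}=0\ \text{ if }l\in S.\label{eq:tri}
\end{gather}
\end{prop}

\begin{proof}
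Let $x$ be uniform on $X$, let $s$ be its state, and write $s_{<k}=(s_1,\dots,s_{k-1})$. Let $\delta_k$ be the total variation distance between the law of $s_k$ given $s_{<k}$ and the uniform law on $\{-1,0,1\}$. Since $H(s)=n\log_23-o(n)$, the chain rule and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\sum_k\EE\,\delta_k^2=o(n).
\end{equation}
Call $k$ \emph{balanced} if both $s_k=1$ and $s_k=-1$ have probability at least $\frac14$ given $s_{<k}$. Otherwise $\delta_k>\frac1{12}$, so the expected number of unbalanced indices is $o(n)$.

For a scalar or vector function $f$ of $x$, put
\[
D_kf=\tfrac12\bigl(\EE[f\mid s_{<k},s_k=1]-\EE[f\mid s_{<k},s_k=-1]\bigr)
\]
if $k$ is balanced, and $D_kf=0$ otherwise. Given $s_{<k}$, the $k$th increment of the martingale $\EE[f\mid s_{\le k}]$ has mean square at least $\frac12\|D_kf\|^2$. The increments are orthogonal. Hence, for $l\le n+1$ and any constant $y$,
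\begin{equation}\label{eq:mart}
\sum_{k<l}\EE\|D_kf\|^2\le2\,\EE\bigl\|\EE[f\mid s_{<l}]-y\bigr\|^2.
\end{equation}

Let $\Xi$ be the random matrix with columns $D_kx$. Then $Q\Xi$ has columns $D_kg$. If $l<k$, conditioning on $s_{<k}$ fixes $x_l$ when $s_l\ne0$, and fixes $g_l=0$ when $s_l=0$. So \eqref{eq:tri} holds for every outcome, with $S$ the free set of that outcome.

Put $r=\Lambda^{-1}g(x)+x-b$. Let $\psi_l=s_l$ if $s_l\ne0$, and $\psi_l=b_l$ if $s_l=0$. Each coordinate of $x-\psi$ is either $0$ or the corresponding coordinate of $r$. By \eqref{eq:pin}, and \eqref{eq:mart} with $l=n+1$,
\[
\sum_k\EE\|D_kr\|^2=o(n),\qquad\sum_k\EE\|D_k(x-\psi)\|^2=o(n).
\]
Next, $D_k\psi_l=0$ for $k>l$, and $D_l\psi_l=1$ when $l$ is balanced. Since $|\psi_l|\le2$, the mean of $\psi_l$ given $s_{<l}$ is within $4\delta_l$ of a constant. So \eqref{eq:mart} gives $\sum_{k<l}\EE(D_k\psi_l)^2\le32\,\EE\,\delta_l^2$.

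Together with \eqref{eq:pinsker}, these bounds give $\EE\|\Xi-I\|_F^2=o(n)$. The matrix $\Lambda^{-1}Q\Xi+\Xi$ has columns $D_kr$. Thus \eqref{eq:near} holds in expectation, and therefore for some outcome.
\end{proof}

The last lemma uses the symmetry of $Q$ to turn the row scaling into a congruence.

\begin{lem}\label{lem:sym}
Let $Q$ be symmetric and let $\Lambda=\diag(\lambda_i)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. If \eqref{eq:near} and \eqref{eq:tri} hold for some $S$ and $\Xi$, then $\tilde Q:=\Lambda^{-1/2}Q\Lambda^{-1/2}\sim-I$.
\end{lem}

\begin{proof}
Put
\[
\Phi=\Lambda^{1/2}\Xi\Lambda^{-1/2},\qquad\Psi=\tilde Q\Phi=\Lambda^{1/2}(\Lambda^{-1}Q\Xi)\Lambda^{-1/2}.
\]
This conjugation multiplies the entry $(l,k)$ by $\sqrt{\lambda_l/\lambda_k}$, which is at most $1$ for $l\ge k$. So the lower triangular parts of $\Phi-I$ and $\Psi+I$, diagonals included, have squared Frobenius norm $o(n)$.

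Define matrices $T$ and $U$ by their rows, and a diagonal matrix $J$, as follows:
\[
(T_l,U_l,J_{ll})=\begin{cases}(\Phi_l,\ \Psi_l,\ -1),&l\in Z,\\(-\Psi_l,\ \Phi_l,\ 1),&l\in S.\end{cases}
\]
By \eqref{eq:tri}, $T$ is lower triangular, so $\|T-I\|_F^2=o(n)$. The lower triangular part $U_-$ of $U$, diagonal included, satisfies $\|U_--J\|_F^2=o(n)$. The inequality $\|AB\|_1\le\|A\|_F\|B\|_F$ now gives
\begin{equation}\label{eq:trace}
\|T^TU_--J\|_1=o(n).
\end{equation}

We have no direct bound on the upper part of $U$. However, the matrix
\[
G=T^TU=\Phi^T\tilde Q\Phi-\sum_{l\in S}\bigl(\Phi_l^T\Psi_l+\Psi_l^T\Phi_l\bigr)
\]
is symmetric. For $i\ge k$ we have $G_{ik}=\sum_{l\ge i}T_{li}U_{lk}=(T^TU_-)_{ik}$. By \eqref{eq:trace} and Lemma \ref{lem:negl}(c), the diagonal and strictly lower parts of $G-J$ are negligible. By symmetry, $G\sim J$.

Hence $T^T(U-J)=(G-J)-(T-I)^TJ\sim0$, and $U\sim J$ by Lemma \ref{lem:negl}(b). Reassembling the rows gives $\Phi\sim I$ and $\Psi\sim-I$. So $(\tilde Q+I)\Phi\sim0$, and Lemma \ref{lem:negl}(b) gives $\tilde Q\sim-I$.
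\end{proof}

\begin{thm}\label{thm:main}
We have $\gamma<3$. Every real quadratic polynomial has at most $\gamma^n$ stable points in $[-1,1]^n$.
\end{thm}

\begin{proof}
If $\gamma=3$, a dense family exists. Take the one from Proposition \ref{prop:pin}, and order the variables so that $\lambda_1\ge\dots\ge\lambda_n$. By Proposition \ref{prop:basis} and Lemma \ref{lem:sym}, $\tilde Q\sim-I$. So $\tilde Q$ has $o(n)$ positive eigenvalues, and so does the congruent matrix $Q$. By Definition \ref{def:stable}(iii), every free set has size $o(n)$. There are only $2^{n+o(n)}$ such states, which contradicts density.
\end{proof}

\section{Application: Inequality Proving on a Box}\label{sec:alg}

To obtain a complete algorithm we must handle degenerate inputs. Put $q_\tau(x)=q(x)+\sum_i\tau^ix_i$. For a state $s$ with $Q_{SS}$ nonsingular, let $x^s(\tau)$ be the solution of $x_Z=s_Z$ and $(\nabla q_\tau)_S=0$. It is polynomial in $\tau$.

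\begin{lem}\label{lem:perturb}
There is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, every local minimizer of $q_\tau$ on the cube is stable, and the set of states of stable points does not depend on $\tau$. For rational $q$, such a rational $\tau_0$ can be computed in polynomial time.
\end{lem}

\begin{proof}
We attach polynomials in $\tau$ to each state $s$. If $Q_{SS}$ is singular, choose a nonzero kernel vector $v$ by Cramer's rule, and take
\[
v^T(Q_{SZ}s_Z+c_S)+\sum_{i\in S}v_i\tau^i.
\]
This polynomial is nonzero. Where it does not vanish, no point with state $s$ satisfies condition (i). If $Q_{SS}$ is nonsingular, take $1\pm x_i^s(\tau)$ for $i\in S$, and $(\nabla q_\tau)_i(x^s(\tau))$ for $i\in Z$. The latter polynomial is nonzero, because its coefficient of $\tau^i$ is $1$.

Choose $\tau_0$ below all positive roots of the nonzero polynomials in this list. Their signs determine the stable states. A local minimizer satisfies (i) and the weak forms of (ii) and (iii), and the choice of $\tau_0$ makes these strict. For rational $q$, all coefficients have polynomial bit length, so Cauchy's root bound supplies $\tau_0$ without forming the list.
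\end{proof}

By Theorem \ref{thm:main}, we may fix once and for all a rational $\delta\in(0,\frac1{10}]$ with $2^\delta\gamma<3$.

\begin{alg}[Minimum on a box]\label{alg:box}\leavevmode
\begin{description}
\item[\sf In:] A quadratic polynomial $q\in\mathbb Q[x_1,\dots,x_n]$.
\item[\sf Out:] The minimum of $q$ on $[-1,1]^n$ and a minimizer.
\item[\sf 1:] Compute $\tau_0$ and put $t=\lceil\delta n\rceil$. Carry out Steps 2 and 3 for every $S$ satisfying Definition \ref{def:stable}(iii).
\item[\sf 2:] With $g=\nabla q_{\tau_0}$, solve $g_S=0$ to express $x_S$ and $g_Z$ as affine functions of $\sigma=x_Z$. Choose $\Gamma$ larger than the sum of the absolute values of their coefficients. Form the $2n$ linear inequalities
\[
-1<x_i<1\quad(i\in S),\qquad-\Gamma(1+\sigma_i)<g_i<\Gamma(1-\sigma_i)\quad(i\in Z).
\]
\item[\sf 3:] Record the states given by all solutions $\sigma\in\{\pm1\}^Z$, as follows. If $|Z|<t$, try every $\sigma$. Otherwise, for each assignment of the first $|Z|-t$ signs, use Theorem \ref{thm:ILP} to test whether it extends to a solution. Try its $2^t$ extensions only if it does.
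\item[\sf 4:] Among the recorded states $s$, return a point $x^s(0)$ with the least value of $q$, and that value.
\end{description}
\end{alg}

\begin{thm}[Correctness and complexity]\label{thm:alg}
Algorithm \ref{alg:box} is correct and runs in time $O^*(\alpha^n)$ for an absolute constant $\alpha<3$.
\end{thm}

\begin{proof}
On sign vectors, the inequalities for $i\in Z$ in Step 2 say exactly that $\sigma_ig_i<0$. So the recorded states are the stable states of $q_{\tau_0}$. By Lemma \ref{lem:perturb}, for $0<\tau\le\tau_0$ the corresponding points $x^s(\tau)$ lie in the cube and include every global minimizer of $q_\tau$. Letting $\tau\to0$ proves correctness.

After denominators are cleared, the strict inequalities become weak ones. Each test in Step 3 then has $t$ binary variables and $2n\le(2/\delta)t$ constraints, so it costs $O^*(2^{(1-\zeta)t})$ for an absolute $\zeta>0$. The number of tests is at most $\sum_S2^{|Z|-t}=3^n2^{-t}$. By Theorem \ref{thm:main}, at most $\gamma^n$ tests succeed. There are $2^n$ sets $S$, and at most $2^{(H_2(\delta)+\delta)n}\le2^n$ states have $|Z|<t$. We may therefore take
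\[
\alpha=\max\{3\cdot2^{-\zeta\delta},\ 2^\delta\gamma,\ 2\}<3.\qedhere
\]
\end{proof}

For the even quartics of \cite{HDHX}, this gives a complete test on the cube.

\begin{cor}
For every rational quadratic polynomial $f$, the inequality $f(z_1^2,\dots,z_n^2)\ge0$ on $[-1,1]^n$ can be decided in time $O^*(\alpha^n)$.
\end{cor}

\begin{proof}
Minimize $f$ on $[0,1]^n$.
\end{proof}

\section{Application: Linear Constraints and Local Minimizers}\label{sec:other}

Up to an affine isomorphism, the next theorem covers every bounded polyhedron given by $n$ two-sided linear inequalities and any number of linear equations.

\begin{thm}\label{thm:section}
Let $P=\{x\in[-1,1]^n:Cx=e\}$ be nonempty; the system of equations may be empty. Every real quadratic polynomial $q$ has at most $\gamma^n$ strict local minimizers on $P$. For rational data, the value $\min_Pq$ can be computed exactly in time $O^*(\alpha^n)$.
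\end{thm}

\begin{proof}
Put $q^\rho=q+\rho\|Cx-e\|^2$. Given finitely many strict local minimizers $z_j$, choose disjoint closed balls $B_j$ centered at them such that $z_j$ is the only minimizer of $q$ on $P\cap B_j$. For large $\rho$ we have $q^\rho>q(z_j)$ on $\partial B_j\cap[-1,1]^n$. Otherwise compactness would give a point of $P\cap\partial B_j$ with $q\le q(z_j)$. Hence, for small $\tau$, the polynomial $(q^\rho)_\tau$ has a local minimizer on the cube inside each ball. These points are stable by Lemma \ref{lem:perturb}, so there are at most $\gamma^n$ balls.

For rational data, $m=\min_Pq$ is a rational number of polynomial bit length \cite{Va}. By Hoffman's bound \cite{Ho}, in the quantitative form of \cite[Chapter 10]{Sc}, each point $x$ of the cube is within $K_1\|Cx-e\|$ of $P$, where $K_1$ has polynomial bit length. Let $K_2$ be a Lipschitz constant of $q$ on the cube, also of polynomial bit length. With $u=\|Cx-e\|$ we get $q^\rho(x)\ge m-K_1K_2u+\rho u^2$, and so
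\[
m-\frac{(K_1K_2)^2}{4\rho}\le\min_{[-1,1]^n}q^\rho\le m.
\]
Run Algorithm \ref{alg:box} on $q^\rho$ for a sufficiently large $\rho$ of polynomial bit length, and recover $m$ by continued fractions.
\end{proof}

The saving in the count also holds for powers of any fixed polytope, such as a simplex.

\begin{cor}
Let $P$ be a polytope of positive dimension with $f$ nonempty faces, including $P$. Every real quadratic polynomial has at most $(f-3+\gamma)^n$ strict local minimizers on $P^n$.
\end{cor}

\begin{proof}
Fix an edge $E$ of $P$. Classify a strict local minimizer $z$ by the set $R$ of its blocks that lie in $E$, and by the smallest faces containing its other blocks. For each $R$ there are $(f-3)^{n-|R|}$ classes.

In a nonempty class, strict local minimality makes $q$ strictly convex along the product of those other faces. Minimizing over the affine hull of that product defines an affine extension map $\phi$ on the cube $E^R$, as in Lemma \ref{lem:restrict}. We have $z=\phi(z_R)$, and $\phi(y)\in P^n$ for $y\in E^R$ near $z_R$. So $z_R$ is a strict local minimizer of $q\circ\phi$. By Theorem \ref{thm:section}, the class has at most $\gamma^{|R|}$ members. Now sum over $R$.
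\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that the local minimizers can be exponentially more numerous than the $2^n$ vertices.

\begin{ex}\label{ex:lower}
Let $n$ be odd and $q=2(\sum_ix_i)^2-\|x\|^2$. Take a point with one coordinate $0$ and with the others equally divided between $1$ and $-1$. There $g=-2x$, and $Q_{ii}=2$, so the point is stable. Every stable point is a strict local minimizer, by the second order sufficient conditions. For $n=17$ there are $17\binom{16}8=218790>2.06^{17}$ such points. Therefore
\[
2.06<\gamma<3.
\]
\end{ex}

The second example shows why the proof cannot stop at Proposition \ref{prop:rows}.

\begin{ex}\label{ex:scale}
Let $\tilde Q_{ik}=2\cdot6^{-|i-k|}$ for $i\ne k$, and $\tilde Q_{ii}=1$. This matrix is positive definite by diagonal dominance. Put $\Lambda=\diag(n^{-2i})$ and $Q=\Lambda^{1/2}\tilde Q\Lambda^{1/2}$. Subtracting the rank one matrix with entries $2(6/n)^{k-i}$ from $\Lambda^{-1}Q+I$ leaves a strictly upper triangular matrix of norm $O(1/n)$. So $\Lambda^{-1}Q\sim-I$, although $Q\succ0$.
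\end{ex}

\begin{rem}
On the orthant, a free set carries at most one stable point, so Proposition \ref{prop:fixed} has no counterpart there. We have not settled whether copositivity can be decided exactly in time $O^*((2-\varepsilon)^n)$.
\end{rem}

\end{document}
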